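# A Two-Observation Hardness Proof for Counting-Transition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential inference in models that charge a fixed cost for each state variable that changes between time steps. Fern (2009) proved that this problem is NP-complete even when the best single state for any observation sequence can be found efficiently. That proof goes through two hardness results for grid Potts models. We give a short reduction directly from independent set, with one binary variable per vertex, two observations, and no gadgets. The best single state is found by comparing just two candidates, the all-true state and the all-false state.

## 1. Introduction

We consider the problem of labeling a sequence of observations with a minimum-cost sequence of states, where each state assigns values to $n$ variables. Fern (2009) showed that if all state changes cost the same, this problem reduces efficiently to *single-state minimization (SSM)*, in which the whole sequence must be labeled by one state. The main theorem of that paper marks a limit of this approach. If a transition is charged for the number of variables it changes, inference is NP-complete even for models with efficient SSM.

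Our contribution is a simpler proof of this theorem. We use two observations. The first asks that all variables be true, and the second asks that the true variables form an independent set of a given graph. A cheap transition between them then corresponds to a large independent set. This two-step pattern is known for hard constraints (Fluschnik, 2020), but turning those constraints directly into penalties makes SSM itself NP-hard. The idea added here is to express the first request as a chain of implications. The all-false state violates only one link of the chain, which makes it at least as good as every state other than the all-true one. SSM thus becomes a single comparison.

Section 2 fixes notation, and Section 3 defines the cost model and SSM. Section 4 states and proves the theorem. Section 5 discusses related work, and Section 6 summarizes.

## 2. Problem Setup

We follow the notation of Fern (2009). A *state* $s$ assigns values $s^{(1)},\ldots,s^{(n)}$ from a finite domain to $n$ *state variables*. Given an observation sequence (*o-sequence*) $O_{1:T}=(o_1,\ldots,o_T)$, the task is to choose a state sequence (*s-sequence*) $S_{1:T}=(s_1,\ldots,s_T)$. We write $d(s,r)$ for the number of variables on which states $s$ and $r$ differ.

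When the variables are binary we call them $x_1,\ldots,x_n$, and we identify a state with the set of indices of its true variables. The all-false state is then $\emptyset$, and the all-true state is $V=\{1,\ldots,n\}$.

## 3. The Counting-Transition Cost Model

A *counting-transition model* $C$ consists of an *atemporal-cost function* $C_a$ and a constant $K>0$. It assigns the cost

$$C(S_{1:T}|O_{1:T})=\sum_{1\le i\le T}C_a(s_i|o_i)+K\sum_{1<i\le T}d(s_{i-1},s_i).$$

As usual, the description of a model lists its variables and their domain, costs are rational, and $C_a$ can be evaluated in polynomial time.

**Definition 1 (Efficient SSM).** *The SSM function of $C$ is*

$$\sigma(O_{1:T})=\min_s\sum_{1\le i\le T}C_a(s|o_i).$$

*The model allows efficient SSM if $\sigma$ can be computed, on every o-sequence, in time polynomial in $n$ and the size of that sequence.*

## 4. Hardness for Counting-Transition Models

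In this section we prove the following result.

**Theorem 1** (Fern, 2009). *It is NP-complete to decide whether $\min_{S_{1:T}}C(S_{1:T}|O_{1:T})<\tau$, where the input consists of a counting-transition model $C$ that allows efficient SSM, an o-sequence $O_{1:T}$, and a bound $\tau$.*

The only outside fact we use is the hardness of independent set, which is the clique problem in the complement graph.

**Theorem 2** (Karp, 1972). *It is NP-complete to decide, for a simple graph $G$ on $V=\{1,\ldots,n\}$ and an integer $1\le k\le n$, whether $G$ has an independent set of size at least $k$.*

*Proof of Theorem 1.* An s-sequence is a polynomial-size certificate whose cost can be evaluated in polynomial time, so the problem is in NP. For hardness, fix any rational $K>0$ and let $(G,k)$ be as in Theorem 2.

**The model.** There are $n$ binary state variables. An observation is either the symbol $\star$ or a simple graph $H$ on $V$, and each observation carries a list of constraints:

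$$\begin{aligned}
\star:&\qquad \mathbf{true}\to x_1,\quad x_1\to x_2,\quad\ldots,\quad x_{n-1}\to x_n;\\
H:&\qquad x_u\wedge x_v\to\mathbf{false}\quad\text{for each edge }\{u,v\}\text{ of }H.
\end{aligned}$$

Let $C_a(s|o)$ be $Kn$ times the number of constraints of $o$ that $s$ violates. The only state satisfying all constraints of $\star$ is $V$. The states satisfying all constraints of $H$ are exactly the independent sets of $H$.

**SSM is efficient.** The state $\emptyset$ violates only the first constraint of $\star$, and no constraint of any graph. Hence, for every state $s\ne V$ and every graph $H$,

$$C_a(\emptyset|\star)=Kn\le C_a(s|\star)\qquad\text{and}\qquad C_a(\emptyset|H)=0\le C_a(s|H).$$

Summing over any o-sequence shows that $\emptyset$ costs no more than any $s\ne V$. So $\sigma$, along with a state attaining it, is found by evaluating $\emptyset$ and $V$ and taking the cheaper one.

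**Inference is hard.** Take the o-sequence $(\star,G)$ and the bound $\tau=K(n-k+1)$. This instance is constructed in polynomial time. An s-sequence that violates a constraint costs at least $Kn\ge\tau$. The s-sequences that violate none are exactly the pairs $(V,I)$ with $I$ independent in $G$. Such a pair costs $K(n-|I|)$, which is less than $\tau$ if and only if $|I|\ge k$. Thus some s-sequence costs less than $\tau$ if and only if $G$ has an independent set of size at least $k$. $\square$

Note that the proof gives hardness already for $T=2$, binary variables, and any fixed rational $K>0$, with a model that depends only on $n$ and $K$. The model also lies within the Horn penalty-logic representation of Fern (2009), where $C_a$ is the total weight of violated Horn constraints whose bodies may include tests on the observation. To see this, add the test "$o=\star$" to the body of each chain constraint, and the test "$o$ is a graph with edge $\{u,v\}$" to the body of the constraint for $\{u,v\}$. The whole model is then a list of $n+\binom n2$ Horn constraints, each of weight $Kn$ and each involving at most two state variables.

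## 5. Related Work

The original proof of Theorem 1 (Fern, 2009) starts from the NP-completeness of minimizing Potts models on 2-d grids, a result credited to Kleinberg (Veksler, 1999). It first extends that result to grids whose horizontal edges all have the same cost. To do so, it replaces each vertex by a six-cycle, pads the boundary, and fills the remaining gaps with gadgets containing a negative-cost edge. It then reads the grid columns as time steps and solves SSM by the Viterbi algorithm. The intermediate grid result is of separate interest, and we neither use nor reprove it.

The closest construction to ours is due to Fluschnik (2020, Constructions 1 and 3), who proves hardness of multistage 2-SAT with two stages. There, unit clauses fix every variable in the first stage, and the second stage encodes weighted 2-SAT or multicolored independent set. The underlying problem of finding a satisfying assignment near a given assignment was studied earlier by Bailleux and Marquis (1999) and by Behrisch, Hermann, Mengel, and Salzer (2015). The last step of our proof follows this known pattern.

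Those works use hard constraints and have no SSM requirement, and the unit-clause construction does not meet that requirement. Suppose that $\star$ carried the constraints $\mathbf{true}\to x_j$ for all $j$ in place of our chain. Writing $e(s)$ for the number of edges of $G$ inside $s$, we would have

$$\sigma(\star,G)=Kn\cdot\min_s\big(n-|s|+e(s)\big).$$

Removing from $s$ an endpoint of an edge inside $s$ never increases $n-|s|+e(s)$. The minimum is therefore attained at a maximum independent set, and SSM would be NP-hard. The chain is logically equivalent to the unit clauses, but it charges $\emptyset$ for one violation rather than $n$.

Gupta, Talwar, and Wieder (2014) exhibit a similar gap between static and sequential optimization when changes to a solution are penalized. They prove hardness for maintaining spanning trees, using set cover and non-uniform change costs, and for maintaining perfect matchings, using 3-coloring gadgets and uniform change costs. The analogues of SSM in those settings are solved by spanning-tree and weighted-matching algorithms, whereas here it is a comparison of two states.

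## 6. Summary

We gave a direct proof that inference in counting-transition models is NP-complete despite efficient SSM. A chain of implications leaves only two candidates for the best single state, while a single transition suffices to encode independent set. The hardness holds with two observations, binary variables, and equally weighted Horn constraints.

## References

Bailleux, O., & Marquis, P. (1999). DISTANCE-SAT: Complexity and algorithms. In *National Conference on Artificial Intelligence (AAAI)*.

Behrisch, M., Hermann, M., Mengel, S., & Salzer, G. (2015). Minimal distance of propositional models. arXiv:1502.06761.

Fern, A. (2009). A penalty-logic simple-transition model for structured sequences. *Computational Intelligence*, *25*(4).

Fluschnik, T. (2020). A multistage view on 2-satisfiability. arXiv:2011.02325.

Gupta, A., Talwar, K., & Wieder, U. (2014). Changing bases: Multistage optimization for matroids and matchings. arXiv:1404.3768.

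Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press.

Veksler, O. (1999). *Efficient Graph-based Energy Minimization Methods in Computer Vision*. Ph.D. thesis, Cornell University.
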